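\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\it Proof}.\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ii}{\mathbf i}
\newcommand{\jj}{\mathbf j}
\newcommand{\lam}{\lambda}
\newcommand{\Lam}{\Lambda}
\newcommand{\ov}{\overline}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spec}{\mathrm{sp}}

\title{Persistence of left eigenvalues under the powers of a quaternionic matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

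\begin{abstract}
\noindent In this paper, a left eigenvalue $\lam$ of a quaternionic matrix $A$ is called persistent if $\lam^t$ is a left eigenvalue of $A^t$ for every positive integer $t$. A necessary and sufficient condition is derived for a quaternion to be a persistent left eigenvalue of some matrix, of unrestricted order, with a prescribed set of right eigenvalues. It is obtained from a characterization of the pairs of sets that occur as the spectra of complex matrices $X,Y$ with $X^t-Y^t$ singular for every $t$. As a consequence, a persistent left eigenvalue always has the modulus of a right eigenvalue. It is itself a right eigenvalue if $A$ has order two, or if the complex right eigenvalues of $A$ are nonzero and multiplicatively independent, but this can fail in order three.
\end{abstract}

\section{Introduction}\label{s1}
This paper studies what happens to the left eigenvalues of a quaternionic matrix when the matrix is raised to a power. Every square quaternionic matrix has a left eigenvalue \cite{wood}. Matrices of orders two and three are treated in \cite{hs,mp}, and a recent numerical study of larger matrices can be found in \cite{sebek}. Unlike right eigenvalues, left eigenvalues do not obey the spectral mapping theorem. Ahmad and Ali \cite[Section 5]{aa} gave a $2\times2$ matrix $A$ with a left eigenvalue whose square is not a left eigenvalue of $A^2$. They also proved \cite[Propositions 5.1, 5.2]{aa} that if $A$ is a companion matrix, then every left eigenvalue $\lam$ satisfies
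\begin{equation}\label{pers}
\lam^t\ \mbox{is a left eigenvalue of}\ A^t,\qquad t=1,2,3,\ldots.
\end{equation}
This allowed them to bound the zeros of a polynomial by localizing the left eigenvalues of the powers of its companion matrix. Further bounds from such powers appear in \cite{jq}.

We call $\lam$ \emph{persistent} if (\ref{pers}) holds; the eigenvector may depend on $t$. The left eigenvalues of a companion matrix are also right eigenvalues \cite{spv}. Is this forced by (\ref{pers})? If not, which quaternions can be persistent once the right eigenvalues are known? These questions do not seem to have been considered, and we answer both.

The first part of this paper solves a more general problem for complex matrices. Let $S,T$ be finite nonempty subsets of $\C^*:=\C\setminus\{0\}$, and let $\Gamma$ be the multiplicative group they generate. We prove that there are matrices $X,Y$ of some order, with spectra $S,T$, such that $X^t-Y^t$ is singular for all $t\ge1$, if and only if
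\begin{itemize}
\item $a_1\cdots a_m=b_1\cdots b_m$ for some $m\ge1$ and some $a_i\in S$, $b_i\in T$, and
\item $\chi(S)\cap\chi(T)\ne\emptyset$ for every homomorphism $\chi:\Gamma\to\C^*$ that is constant on $S$ or on $T$.
\end{itemize}
Theorem \ref{main1} also covers the eigenvalue zero, and singularity for infinitely many $t$. The closest earlier work known to us is that of Evertse and Tijdeman \cite{et}, who described the pairs of invertible $2\times2$ matrices for which $X^s-Y^t$ is singular for infinitely many $(s,t)$. They allow two independent exponents in order two, whereas we take one exponent and allow every order.

The second part concerns quaternionic matrices. Let $S\subset\C$ be finite, nonempty and closed under conjugation, and let $\lam=re^{\ii\theta}$ be nonreal. Theorem \ref{main2} decides whether $\lam$ is persistent for some matrix whose set of complex right eigenvalues is $S$. When the group generated by $\lam$, $\ov\lam$ and $S\setminus\{0\}$ is torsion free, the criterion is that
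\begin{itemize}
\item $re^{\ii m\theta}\in S$ for some odd integer $m$, and
\item $0\in S$, or $\lam=\prod_{a\in S}a^{k_a}$ for some integers $k_a$ with sum $1$.
\end{itemize}
In the presence of torsion, the first condition is unchanged if $\theta/\pi$ is rational, and otherwise it is replaced by a covering of $\Z^2$ by explicit sublattices. We show further that the persistent left eigenvalues of any matrix lie in finitely many similarity classes. They are right eigenvalues in order two, but need not be in order three. When a matrix of order $n$ has $2n$ multiplicatively independent complex right eigenvalues, we prove that persistence is equivalent to a block triangular form, which companion matrices possess.

Section \ref{s2} fixes the notation and lists the known theorems that are used. Section \ref{s3} treats singular differences of powers of complex matrices. Section \ref{s4} contains the criterion for persistence and its consequences. Section \ref{s5} deals with small orders and with independent right eigenvalues, and Section \ref{s6} concludes.

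\section{Preliminaries}\label{s2}
{\bf Notation:} We write $\HH$ for the real quaternions, with units $\ii,\jj,\mathbf k$, and identify $\C$ with $\R+\R\ii$. The set of eigenvalues of $X\in M_n(\C)$ is $\spec(X)$. The letter $t$ always denotes a positive integer. Quaternions $\lam$ and $\rho^{-1}\lam\rho$, $\rho\ne0$, are called similar. Nonzero complex numbers $a_1,\ldots,a_s$ are multiplicatively independent if $\prod a_i^{k_i}=1$, with $k_i\in\Z$, forces all $k_i=0$.

\begin{definition}
Let $A\in M_n(\HH)$. The sets $\Lam_l(A)$ and $\Lam_r(A)$ of left and right eigenvalues consist of the $\lam\in\HH$ for which $Ax=\lam x$, respectively $Ax=x\lam$, has a nonzero solution $x\in\HH^n$. We put $\Lam_c(A):=\Lam_r(A)\cap\C$. A quaternion $\lam$ is a persistent left eigenvalue of $A$ if $\lam^t\in\Lam_l(A^t)$ for all $t$.
\end{definition}

For $A=A_1+A_2\jj$ and $x=x_1+x_2\jj$ with $A_i,x_i$ complex, put
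\[
\Psi_A:=\begin{bmatrix}A_1&A_2\\-\ov{A_2}&\ov{A_1}\end{bmatrix},\qquad
\psi_x:=\begin{bmatrix}x_1\\-\ov{x_2}\end{bmatrix},\qquad
P:=\begin{bmatrix}I_n&0\\0&0\end{bmatrix},\qquad Q:=I_{2n}-P.
\]
We use the following standard facts \cite{zhang}. The map $\Psi$ is a homomorphism of real algebras, $\psi_{Ax}=\Psi_A\psi_x$, and $A$ is singular if and only if $\Psi_A$ is. The eigenvalues of $\Psi_A$, with multiplicities, form $n$ conjugate pairs, and $\Lam_c(A)=\spec(\Psi_A)$. The right eigenvalues of $A$ are the quaternions similar to elements of $\Lam_c(A)$.

A real number is persistent exactly when it belongs to $\Lam_c(A)$. Replacing $(A,\lam)$ by $(\rho^{-1}A\rho,\rho^{-1}\lam\rho)$ preserves both persistence and $\Lam_c(A)$. Hence it is enough to study $\lam\in\C\setminus\R$.

Three classical theorems will be needed.

\begin{theorem}[Skolem--Mahler--Lech, \cite{lech}]\label{sml}
Let $c_1,\ldots,c_s\in\C^*$, where no quotient $c_i/c_k$ with $i\ne k$ is a root of unity. If $p_1,\ldots,p_s$ are complex polynomials and $\sum p_i(t)c_i^t=0$ for infinitely many $t$, then all $p_i$ are zero.
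\end{theorem}

\begin{theorem}[Chevalley, see {\cite[Section 3.1]{ep}}]\label{chev}
Let $R$ be a subring of a field $K$, and let $\mathfrak a$ be a proper ideal of $R$. Then there is a valuation $v$ of $K$ with $v\ge0$ on $R$ and $v>0$ on $\mathfrak a$. Here $v(K^*)$ is an ordered abelian group, possibly trivial, and $v(0)=\infty$.
\end{theorem}

\begin{theorem}[Rado, \cite{rado}]\label{rado}
Let $(\mathcal F_a)_{a\in S}$ be a finite family of finite subsets of a vector space. One vector can be chosen from each $\mathcal F_a$ so that the chosen family is linearly independent if and only if $\dim\mathrm{span}\bigcup_{a\in J}\mathcal F_a\ge|J|$ for every $J\subseteq S$.
\end{theorem}

\section{Singular differences of the powers of complex matrices}\label{s3}
Let $S,T$ be finite nonempty subsets of $\C$, and let $\Gamma\subset\C^*$ be the group generated by their nonzero elements. Write
\[
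\Gamma=\langle\zeta\rangle\times\langle g_1\rangle\times\cdots\times\langle g_d\rangle,
\]
where $\zeta$ has finite order $N\ge1$, $d\ge0$, and the $g_i$ have infinite order.

\begin{definition}
A character is a homomorphism $\chi:\Gamma\to\C^*$, extended by $\chi(0):=0$. It has type $h\in\Z/N\Z$ if $\chi(\zeta)=\zeta^h$. It separates $S$ and $T$ if it is constant on at least one of these sets and $\chi(S)\cap\chi(T)=\emptyset$.
\end{definition}

We shall also refer to the following condition, in which factors may be repeated:
\begin{equation}\label{R}
a_1\cdots a_m=b_1\cdots b_m\quad\mbox{for some } m\ge1 \mbox{ and some } a_i\in S,\ b_i\in T.
\end{equation}

Fix a type $h$, and let $K:=\C(\xi_1,\ldots,\xi_d)$ be the field of rational functions. For $a=\zeta^kg_1^{\alpha_1}\cdots g_d^{\alpha_d}\in\Gamma$, define
\[
\alpha(a):=(\alpha_1,\ldots,\alpha_d),\qquad \hat a:=\zeta^{hk}\xi_1^{\alpha_1}\cdots\xi_d^{\alpha_d}\in K,
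\]
and put $\hat0:=0$. The map $a\mapsto\hat a$ is multiplicative. Its evaluations at the points $\xi\in(\C^*)^d$ are exactly the characters of type $h$. If $t\equiv h\pmod N$, then the value of $\hat a$ at $g^t:=(g_1^t,\ldots,g_d^t)$ is $a^t$.

Suppose that $X,Y\in M_n(\C)$ have spectra $S,T$, and let $E_a$ and $E'_b$ be the spectral projections onto their generalized eigenspaces. We define
\[
\chi(X):=\sum_{a\in S}\chi(a)E_a,\qquad \chi(Y):=\sum_{b\in T}\chi(b)E'_b.
\]
The first lemma is a form of the familiar passage from a sequence of powers to its Zariski closure.

\begin{lemma}\label{closure}
If $X^t-Y^t$ is singular for infinitely many $t\equiv h\pmod N$, then $\chi(X)-\chi(Y)$ is singular for every character $\chi$ of type $h$.
\end{lemma}
\begin{proof}
For $a\ne0$, put $E_a(\tau):=\sum_{k=0}^{n-1}\binom{\tau}{k}(a^{-1}X-I)^kE_a$. Then $E_a(0)=E_a$, and $X^t=\sum_{a\ne0}a^tE_a(t)$ for $t\ge n$. Define $E'_b(\tau)$ in the same way, and expand
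\[
\det\Big(\sum_{a\ne0}\hat aE_a(\tau)-\sum_{b\ne0}\hat bE'_b(\tau)\Big)=\sum_{\alpha\in\Z^d}p_\alpha(\tau)\xi^\alpha .
\]
This is a finite sum, and the $p_\alpha$ are polynomials. It vanishes at $(\tau,\xi)=(t,g^t)$ for infinitely many $t$. No quotient of two of the numbers $g_1^{\alpha_1}\cdots g_d^{\alpha_d}$ with different $\alpha$ is a root of unity, so all $p_\alpha$ are zero by Theorem \ref{sml}. Setting $\tau=0$ gives the result.
\end{proof}

The next lemma is the main step. It turns multiplicative hypotheses into a polynomial relation among cross ratios.

\begin{lemma}\label{key}
Assume that $(\ref{R})$ holds, that no character of type $h$ separates $S$ and $T$, and that $z_{ab}:=\hat a-\hat b\ne0$ for all $(a,b)\in S\times T$. Fix $a_0\in S$ and $b_0\in T$, and put
\[
u_{ab}:=\frac{z_{ab_0}\,z_{a_0b}}{z_{ab}\,z_{a_0b_0}}-1\in K.
\]
Then there is a complex polynomial $f$, in variables indexed by $S\times T$, such that $f(0)=1$ and $f(u)=0$ in $K$.
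\end{lemma}
\begin{proof}
Suppose that there is no such $f$. Then the $u_{ab}$ generate a proper ideal of the ring $\C[u_{ab}:(a,b)\in S\times T]$. By Theorem \ref{chev}, there is a valuation $v$ of $K$ which is zero on $\C^*$ and satisfies $v(u_{ab})>0$ for all $a,b$. For $a,a'\in S$ and $b,b'\in T$, we have
\[
\frac{(\hat a-\hat a')(\hat b-\hat b')}{z_{ab'}z_{a'b}}
=\frac{z_{ab}z_{a'b'}}{z_{ab'}z_{a'b}}-1
=\frac{(1+u_{ab'})(1+u_{a'b})}{(1+u_{ab})(1+u_{a'b'})}-1 .
\]
The right side has positive valuation. Therefore
\begin{equation}\label{cross}
v(\hat a-\hat a')+v(\hat b-\hat b')>v(z_{ab'})+v(z_{a'b}).
\end{equation}

Now fix $(a',b')$ so that $\delta:=v(z_{a'b'})$ is maximal. Suppose that $v(\hat a-\hat a')\le\delta$ and $v(\hat b-\hat b')\le\delta$ for some $a,b$. Since $z_{ab'}=z_{a'b'}+(\hat a-\hat a')$ and $z_{a'b}=z_{a'b'}-(\hat b-\hat b')$, we get $v(z_{ab'})\ge v(\hat a-\hat a')$ and $v(z_{a'b})\ge v(\hat b-\hat b')$. This contradicts (\ref{cross}). Interchanging $S$ and $T$ if necessary, we may thus assume that
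\begin{equation}\label{disc}
v(\hat a-\hat a')>\delta\ge v(\hat b-\hat a')\qquad\mbox{for all } a\in S,\ b\in T.
\end{equation}

{\bf Case 1:} Let $v(\hat a')>\delta$. Then (\ref{disc}) gives $v(\hat a)>\delta\ge v(\hat b)$ for all $a,b$. This is impossible, because (\ref{R}) implies $\hat a_1\cdots\hat a_m=\hat b_1\cdots\hat b_m$.

{\bf Case 2:} Let $v(\hat a')\le\delta$, and put $\varepsilon:=\delta-v(\hat a')\ge0$. The set $U:=\{x\in K:v(x-1)>\varepsilon\}$ is a subgroup of $K^*$ with $U\cap\C^*=\{1\}$. By (\ref{disc}),
\begin{equation}\label{inU}
\hat a/\hat a'\in U\quad(a\in S),\qquad \hat b/\hat a'\notin U\quad(b\in T).
\end{equation}
We determine the torsion of $K^*/U$. If $x^k\in U$ with $k\ge1$, then $v(x)=0$ and
\[
\sum_{\eta\in\C,\ \eta^k=1}v(x-\eta)=v(x^k-1)>\varepsilon .
\]
All terms of the sum are nonnegative. At most one is positive, since differences of distinct complex numbers have valuation zero. Hence $x\in\eta U$ for some $\eta$. Thus the torsion subgroup of $K^*/U$ is identified with the group of complex roots of unity.

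The image of $\Gamma$ under $a\mapsto\hat aU$ is therefore the direct product of a finite group of roots of unity and a free abelian group of finite rank. Embed it in $\C^*$ by the identity on the first factor, and by sending a basis of the second factor to distinct primes. The composite map $\chi:\Gamma\to\C^*$ is a character of type $h$. By (\ref{inU}), it is constant on $S$ and does not take that value on $T$. So it separates $S$ and $T$, a contradiction.
\end{proof}

We also need a standard linearization, which is a weak form of the determinantal representation of polynomials \cite{valiant}.

\begin{lemma}\label{lin}
Let $f\in\C[y_1,\ldots,y_M]$ with $f(0)=1$. Then there are complex square matrices $B_1,\ldots,B_M$ such that $I+\sum y_iB_i$ is singular at every zero of $f$.
\end{lemma}
\begin{proof}
Let $w(y)$ be the column of all monomials of degree at most $\deg f$. Write $f=1+\sum y_if_i$, where each $f_i$ is a linear combination of these monomials. For each monomial $w_\beta\ne1$, choose a factorization $w_\beta=y_iw_{\beta'}$. The expressions $1+\sum y_if_i$ and $w_\beta-y_iw_{\beta'}$ are the entries of $(I+\sum y_iB_i)w(y)$ for suitable constant matrices $B_i$. They all vanish when $f(y)=0$, and $w(y)\ne0$.
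\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{main1}
Let $S,T\subset\C$ be finite and nonempty, and let $h\in\Z/N\Z$. The following are equivalent.
\begin{itemize}
\item[$(a)$] There are complex matrices $X,Y$ of some order, with spectra $S,T$, such that $X^t-Y^t$ is singular for infinitely many $t\equiv h\pmod N$.
\item[$(b)$] There are diagonalizable complex matrices $X,Y$ of some order, with spectra $S,T$, such that $X^t-Y^t$ is singular for all $t\equiv h\pmod N$.
\item[$(c)$] Condition $(\ref{R})$ holds, and no character of type $h$ separates $S$ and $T$.
\end{itemize}
\end{theorem}
\begin{proof}
It is clear that $(b)$ implies $(a)$.

Assume $(a)$, and let $\chi$ have type $h$. If $\chi$ has the constant value $c$ on $T$, then $\chi(X)-cI$ is singular by Lemma \ref{closure}, so $c\in\chi(S)$. The same holds with $S$ and $T$ interchanged. Thus $\chi$ does not separate them.

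Condition (\ref{R}) is trivial if $0\in S\cap T$, so by symmetry let $0\notin T$. Then $S\ne\{0\}$, since otherwise every character would separate. Consider the convex hulls of $\alpha(S\setminus\{0\})$ and $\alpha(T)$ in $\R^d$. If they are disjoint, there is $\ell\in\R^d$ with $\ell\cdot\alpha(a)<\ell\cdot\alpha(b)$ for all $a\in S\setminus\{0\}$ and $b\in T$. For $s>0$, let $\chi_s$ be the character of type $h$ with $\chi_s(g_i)=s^{\ell_i}$. Then
\[
\chi_s(Y)^{-1}\chi_s(X)=\sum_{a,b}\frac{\chi_s(a)}{\chi_s(b)}E'_bE_a\longrightarrow0\qquad(s\to\infty),
\]
which contradicts Lemma \ref{closure}. Hence the hulls meet. As the points are integral, some common point is a rational convex combination on both sides. Clearing denominators gives $a_1\cdots a_m=\zeta^kb_1\cdots b_m$, and the $N$-th power of this equation gives (\ref{R}). This proves $(c)$.

Assume $(c)$, and list the elements of $S\times T$ as $(a_1,b_1),\ldots,(a_M,b_M)$. Let $t\equiv h\pmod N$. Observe that $a^t=b^t$ if and only if $\hat a=\hat b$: each equation says that $a=b=0$, or that $a=\zeta^kb$ with $\zeta^{hk}=1$. If this happens for some pair, take $X:=\diag(a_1,\ldots,a_M)$ and $Y:=\diag(b_1,\ldots,b_M)$.

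Otherwise, take $a_0,b_0,f$ from Lemma \ref{key}, write $u_i:=u_{a_ib_i}$, and take $B_1,\ldots,B_M$ from Lemma \ref{lin}. Define a block matrix, with blocks indexed by $0,\ldots,M$, by
\[
W:=\begin{bmatrix}I-\sum_iB_i&B_1&\cdots&B_M\\-I&I&&0\\\vdots&&\ddots&\\-I&0&&I\end{bmatrix}.
\]
The Schur complement of its lower right part is $I$, so $W$ is invertible. Put
\[
X:=\diag(a_0I,\ldots,a_MI),\qquad Y:=W\,\diag(b_0I,\ldots,b_MI)\,W^{-1}.
\]
These matrices are diagonalizable and have spectra $S,T$. The $(i,k)$ block of $(X^t-Y^t)W$ is $(a_i^t-b_k^t)W_{ik}$. The lower right part of this matrix is invertible, and its Schur complement is
\[
(a_0^t-b_0^t)\Big(I-\sum_iB_i\Big)+\sum_i\frac{(a_0^t-b_i^t)(a_i^t-b_0^t)}{a_i^t-b_i^t}B_i
=(a_0^t-b_0^t)\Big(I+\sum_iu_i(g^t)B_i\Big).
\]
This is singular because $f(u(g^t))=0$. Hence $(b)$ holds.
\end{proof}

\begin{corollary}\label{all}
There are complex matrices $X,Y$ of some order, with spectra $S,T$, such that $X^t-Y^t$ is singular for every $t$, if and only if $(\ref{R})$ holds and no character separates $S$ and $T$. In that case $X$ and $Y$ can be chosen diagonalizable.
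\end{corollary}
\begin{proof}
Apply Theorem \ref{main1} for each $h$, and take the direct sum of the resulting $N$ pairs.
\end{proof}

Neither condition implies the other. No character separates $\{1,2\}$ and $\{4,8\}$, but (\ref{R}) fails. The sets $\{2,3\}$ and $\{1,6\}$ satisfy (\ref{R}), but the character with $\chi(2)=\chi(3)=-1$ separates them.

\section{Distribution of the persistent left eigenvalues of quaternionic matrices}\label{s4}
The following lemma carries the results of Section \ref{s3} over to $\HH$.

\begin{lemma}\label{transfer}
Let $\lam\in\C\setminus\R$.
\begin{itemize}
\item[$(a)$] For $A\in M_n(\HH)$, we have $\lam^t\in\Lam_l(A^t)$ if and only if $\Psi_A^t-(\lam P+\ov\lam Q)^t$ is singular.
\item[$(b)$] Let $X,Y\in M_n(\C)$, where $Y$ is diagonalizable and $\spec(Y)\subseteq\{\lam,\ov\lam\}$. Then there is $A\in M_n(\HH)$, similar to $X$ over $\HH$, such that $\Lam_c(A)=\spec(X)\cup\ov{\spec(X)}$ and $\lam^t\in\Lam_l(A^t)$ whenever $X^t-Y^t$ is singular.
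\end{itemize}
\end{lemma}
\begin{proof}
Part $(a)$ follows from $\Psi_{\lam I}=\lam P+\ov\lam Q$. For $(b)$, let $V^{-1}YV=\lam I_k\oplus\ov\lam I_{n-k}$ and put $W:=V(I_k\oplus\jj I_{n-k})$. Since $\jj^{-1}\ov\lam\jj=\lam$, we have $W^{-1}YW=\lam I$. The matrix $A:=W^{-1}XW$ satisfies $A^t-\lam^tI=W^{-1}(X^t-Y^t)W$, and $\Psi_A$ is similar to $X\oplus\ov X$.
\end{proof}

Let $\lam=re^{\ii\theta}$ with $r>0$, and suppose that $\theta/\pi$ is irrational. We call $a\in\C$ \emph{resonant} if
\[
a=\lam\,e^{2\ii(\kappa\theta+\nu\pi)}\quad\mbox{with } \kappa,\nu\in\Q .
\]
Then $\kappa$ is unique and $\nu$ is unique modulo $1$, so $a$ determines the lattice
\[
L_a:=\{(x,y)\in\Z^2:\kappa x+\nu y\in\Z\}.
\]

\begin{theorem}\label{main2}
Let $S\subset\C$ be finite, nonempty and closed under conjugation, and let $\lam=re^{\ii\theta}$, $r>0$, be nonreal. There is a quaternionic matrix $A$ of some order, with $\Lam_c(A)=S$, for which $\lam$ is a persistent left eigenvalue, if and only if both of the following hold.
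\begin{itemize}
\item[\rm(C1)] If $\theta/\pi$ is rational, then $re^{\ii m\theta}\in S$ for some odd integer $m$. If $\theta/\pi$ is irrational, then the lattices $L_a$ of the resonant elements $a\in S$ cover $\Z^2$.
\item[\rm(C2)] Either $0\in S$, or $\lam=\prod_{a\in S}a^{k_a}$ for some integers $k_a$ with $\sum_ak_a=1$.
\end{itemize}
If the group $\Gamma$ generated by $\lam$, $\ov\lam$ and $S\setminus\{0\}$ is torsion free, then {\rm(C1)} holds if and only if $re^{\ii m\theta}\in S$ for some odd integer $m$.
\end{theorem}
\begin{proof}
Put $T:=\{\lam,\ov\lam\}$ and $\omega:=\lam/\ov\lam=e^{2\ii\theta}$. By Lemma \ref{transfer} and Corollary \ref{all}, the matrix $A$ exists if and only if (\ref{R}) holds and no character separates $S$ and $T$.

{\bf Step 1:} We show that (C1) holds if and only if no character constant on $T$ separates. These characters are the characters of $G:=\Gamma/\langle\omega\rangle$. Such a character fails to separate exactly when its kernel contains the class of $a/\lam$ for some nonzero $a\in S$. Write $G=F\times\Z^s$ with $F$ finite. Every character of $F$ extends to a character of $G$ whose kernel lies in $F$, by sending a basis of $\Z^s$ to distinct primes. So no character constant on $T$ separates if and only if
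\begin{equation}\label{star}
\mbox{the kernel of every character of $F$ contains the class of some $a/\lam$, $a\in S\setminus\{0\}$.}
\end{equation}

If $F$ is cyclic, it has an injective character. Then (\ref{star}) says that $S$ contains an element $\lam\omega^k=re^{\ii(2k+1)\theta}$ with $k\in\Z$. The group $F$ is cyclic when $\omega$ is a root of unity, since it is then a quotient of $\langle\zeta\rangle$. It is also cyclic when $\Gamma$ is torsion free, since $G$ is then the quotient of a free abelian group by a cyclic subgroup.

If $\theta/\pi$ is irrational, the map $(\kappa,\nu)\mapsto e^{2\ii(\kappa\theta+\nu\pi)}$ identifies $(\Q/\Z)^2$ with the torsion subgroup of $\C^*/\langle\omega\rangle$. Thus the class of $a/\lam$ lies in $F$ exactly when $a$ is resonant. The characters of the finite subgroup $F$ of $(\Q/\Z)^2$ are the maps $(\kappa,\nu)\mapsto e^{2\pi\ii(\kappa x+\nu y)}$ with $(x,y)\in\Z^2$. Hence (\ref{star}) says that the lattices $L_a$ cover $\Z^2$. This completes Step 1 and also proves the last assertion of the theorem.

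{\bf Step 2:} Condition (C1) provides $a\in S$ with $|a|=r$. Then $a\ov a=\lam\ov\lam$, so (\ref{R}) holds and $S\ne\{0\}$.

{\bf Step 3:} Assuming (C1), we show that (C2) holds if and only if no character constant on $S$ separates. If $0\in S$, then by Step 2 no character is constant on $S$, and (C2) holds. Let $0\notin S$, fix $a_0\in S$, and let $\Delta$ be the group generated by the quotients of elements of $S$. The characters constant on $S$ form the character group of $\Gamma/\Delta$. None of them separates if and only if this group is the union of the two subgroups defined by $\chi(\lam/a_0)=1$ and by $\chi(\ov\lam/a_0)=1$. A group is never the union of two proper subgroups, and characters distinguish the elements of $\Gamma/\Delta$. So the condition is that $\lam$ or $\ov\lam$ lies in $a_0\Delta$. This coset consists of the products in (C2) and is closed under conjugation. The result follows.
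\end{proof}

\begin{exam}{\rm
Let $\lam=e^{\ii\theta}$ with $\theta/\pi$ irrational, and let $S:=\{\lam^{\pm k}:k\in E\}$ for a finite nonempty set $E$ of positive integers. Condition (C1) says that $E$ contains an odd number. Condition (C2) forces $\gcd E=1$. Conversely, $\gcd E=1$ implies (C1) and $\lam^2\in\Delta$, and hence (C2). Thus $\lam$ can be persistent exactly when $\gcd E=1$. If $0$ is added to $S$, then $\lam$ can be persistent exactly when $E$ contains an odd number. For instance, $\{\lam^{\pm2},\lam^{\pm3}\}$ and $\{0,\lam^{\pm3}\}$ are possible, while $\{\lam^{\pm3}\}$ and $\{0,\lam^{\pm2}\}$ are not.}
\end{exam}

The next example shows that the lattices in (C1) cannot be avoided. It is built from the $2\times2$ matrix of \cite[Section 5]{aa}, with $\jj$ in place of $\ii$.

\begin{exam}{\rm
With $\lam$ as above, let $A:=B\oplus[-\lam]$, where $B:=\begin{bmatrix}0&\jj\\-\jj&0\end{bmatrix}$. We have $B^2=I$, and every complex $z$ with $|z|=1$ is a left eigenvalue of $B$, with eigenvector $[1,-\jj z]^T$. So $\lam$ is persistent: the first block serves for odd $t$, and the second for even $t$. Here $S=\{1,-1,-\lam,-\ov\lam\}$ contains no odd power of $\lam$. The lattices $L_1$, $L_{-1}$ and $L_{-\lam}$ are defined by the evenness of $x$, $x+y$ and $y$, respectively, and together they cover $\Z^2$.}
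\end{exam}

For a given matrix we obtain the following localization theorem.

\begin{theorem}\label{loc}
Let $A\in M_n(\HH)$, and let $r_ie^{\pm\ii\phi_i}$, $r_i\ge0$, $1\le i\le n$, be the eigenvalues of $\Psi_A$. Let $\lam$ be a nonreal persistent left eigenvalue of $A$, similar to $re^{\ii\theta}$ with $r>0$.
\begin{itemize}
\item[$(a)$] There are an odd integer $m$ and a root of unity $\eta$ such that $\eta re^{\ii m\theta}\in\Lam_c(A)$. In particular, $|\lam|\in\{r_1,\ldots,r_n\}$.
\item[$(b)$] There are integers $1\le l\le2n$ and $|\epsilon_i|\le2$ such that $l\theta\equiv\sum_i\epsilon_i\phi_i\pmod{2\pi}$.
\end{itemize}
Consequently, the persistent left eigenvalues of $A$ lie in finitely many similarity classes.
\end{theorem}
\begin{proof}
We may assume that $\lam=re^{\ii\theta}$. Part $(a)$ is immediate from (C1) if $\theta/\pi$ is rational. Otherwise $(1,0)\in L_a$ for some resonant $a\in\Lam_c(A)$. Then $\kappa\in\Z$, and we take $m=2\kappa+1$ and $\eta=e^{2\pi\ii\nu}$.

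For $(b)$, let $X$ be the diagonalizable part of $\Psi_A$ in its Jordan decomposition, with eigenvalues $a_1,\ldots,a_{2n}$. Let $\mathcal M$ be the set of nonzero values of $\prod_{i\in J}(a_i/r)$, where $J\subseteq\{1,\ldots,2n\}$. Since $P$ and $Q$ have rank $n$, expansion in an eigenbasis of $X$ gives
\[
D(t,z):=\det\big(r^{-t}X^t-zP-z^{-1}Q\big)=\sum_{k=-n}^{n}\sum_{\mu\in\mathcal M}c_{k,\mu}\,z^k\mu^t
\]
with constants $c_{k,\mu}$. Choose $t$ divisible by the orders of all those $a_i/r$ that are roots of unity. Then $D(t,-1)=\prod_i((a_i/r)^t+1)\ne0$, so the constants are not all zero. On the other hand, Lemma \ref{closure}, applied to the characters $a\mapsto a^t$, shows that $D(t,e^{\ii t\theta})=0$ for every $t$. Geometric sequences with distinct nonzero ratios are linearly independent. Hence $e^{\ii k\theta}\mu=e^{\ii k'\theta}\mu'$ for two distinct pairs $(k,\mu)$ and $(k',\mu')$, and necessarily $k\ne k'$. Comparing arguments gives $(b)$.

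The last assertion follows from $(a)$ and $(b)$, as the real persistent left eigenvalues lie in $\Lam_c(A)$.
\end{proof}

The same method decides when a left eigenvalue can survive infinitely many powers.

\begin{corollary}
Let $S$ and $\lam$ be as in Theorem \ref{main2}. There is a quaternionic matrix $A$ with $\Lam_c(A)=S$ and $\lam^t\in\Lam_l(A^t)$ for infinitely many $t$ if and only if $|\lam|^m=|a_1\cdots a_m|$ for some $m\ge1$ and $a_i\in S$, and there is an $h$ such that no character of type $h$ separates $S$ and $\{\lam,\ov\lam\}$.
\end{corollary}
\begin{proof}
An infinite set of exponents meets some residue class modulo $N$ infinitely often, so Theorem \ref{main1} and Lemma \ref{transfer} apply. Condition (\ref{R}) implies the condition on the moduli. Conversely, the latter gives $a_1\ov{a_1}\cdots a_m\ov{a_m}=(\lam\ov\lam)^m$.
\end{proof}

\begin{remark}{\rm
No fixed number of powers, independent of the order, can replace persistence in Theorem \ref{loc}. Let $\lam=re^{\ii\theta}$ with $\theta/\pi$ irrational and $r>0$ arbitrary. The matrix $X_c:=\begin{bmatrix}c&c\\1-c&1-c\end{bmatrix}$ is idempotent, and
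\[
\det\big(X_c-\diag(\mu,\ov\mu)\big)=|\mu|^2-\mu+c(\mu-\ov\mu).
\]
For $\mu=\lam^t$, this vanishes for a suitable $c\in\C$. Taking direct sums and using Lemma \ref{transfer}$(b)$, we obtain for every $t_0$ an idempotent $A\in M_{2t_0}(\HH)$ with $\lam^t\in\Lam_l(A^t)$ for all $t\le t_0$.}
\end{remark}

\section{Persistent left eigenvalues for small orders and for independent right eigenvalues}\label{s5}
In order two, the square already decides persistence.

\begin{theorem}\label{two}
Let $A\in M_2(\HH)$ and $\lam\in\Lam_l(A)$. The following are equivalent: $(a)$ $\lam$ is persistent, $(b)$ $\lam^2\in\Lam_l(A^2)$, $(c)$ $\lam\in\Lam_r(A)$.
\end{theorem}
\begin{proof}
We may assume that $\lam\in\C$ and $A\ne\lam I$. Then $A=\lam I+xy$ with a nonzero column $x$ and a nonzero row $y$. Put $U:=\begin{bmatrix}x&\lam x\end{bmatrix}$ and $V:=\begin{bmatrix}y\\y\lam\end{bmatrix}$. Direct multiplication gives
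\[
A^2-\lam^2I=U\begin{bmatrix}yx&1\\1&0\end{bmatrix}V,\qquad
A^2-2\Re(\lam)A+|\lam|^2I=U\begin{bmatrix}yx-2\Re(\lam)&1\\1&0\end{bmatrix}V.
\]
The middle factors are invertible, and $\Psi$ maps the second matrix to $(\Psi_A-\lam I)(\Psi_A-\ov\lam I)$. So each of $(b)$ and $(c)$ holds if and only if $U$ or $V$ is singular.

It remains to deduce $(a)$ from this condition. We have
\[
A^t-\lam^tI=\sum_{k=0}^{t-1}\lam^kxyA^{t-1-k}=\sum_{k=0}^{t-1}A^kxy\lam^{t-1-k}.
\]
If $U$ is singular, then $\lam x\in x\HH$, and all columns of the first sum lie in $x\HH$. If $V$ is singular, then $y\lam\in\HH y$, and all rows of the second sum lie in $\HH y$. In both cases $A^t-\lam^tI$ is singular.
\end{proof}

In order three, $\lam$ can be persistent even though $\lam^t\notin\Lam_r(A^t)$ for every $t$.

\begin{exam}\label{three}{\rm
Let $\lam,c\in\C^*$ and $\omega:=\lam/\ov\lam$. Define
\[
A:=W^{-1}XW,\qquad W:=\begin{bmatrix}1&0&\jj\\0&1&\jj\\1&1&\jj\end{bmatrix},\qquad X:=\diag(c\lam,\ c^{-1}\lam,\ \omega\lam).
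\]
Let $E:=[1,1,1]^T[1,1,-1]$. This idempotent annihilates the first two columns of $W$ and fixes the third. Hence $Y:=\lam(I-E)+\ov\lam E$ satisfies $YW=W\lam$, and $A^t-\lam^tI=W^{-1}(X^t-Y^t)W$. With $d_1:=c^t-1$, $d_2:=c^{-t}-1$ and $d_3:=\omega^t-1$, we have
\[
\lam^{-t}(X^t-Y^t)=\diag(d_1,d_2,d_3)+(1-\omega^{-t})E.
\]
Since $d_1+d_2=-d_1d_2$, the determinant of this matrix is
\[
d_1d_2d_3+(1-\omega^{-t})(d_2d_3+d_1d_3-d_1d_2)=d_1d_2\big(d_3-(1-\omega^{-t})\omega^t\big)=0 .
\]
Thus $\lam$ is persistent. For $\lam=2+\ii$ and $c=2$,
\[
\Lam_c(A)=\{4\pm2\ii,\ 1\pm\ii/2,\ (2\pm11\ii)/5\}.
\]
If $\lam^t$ were a right eigenvalue of $A^t$, comparison of moduli would give $(\omega\lam)^t\in\{\lam^t,\ov\lam^{\,t}\}$, and so $\omega^{2t}=1$. But $\omega=(3+4\ii)/5$ is not an algebraic integer.}
\end{exam}

Finally, we show that such examples require multiplicative relations among the right eigenvalues. The hypotheses of both parts below hold for all choices of $n$ conjugate pairs of eigenvalues outside a set of measure zero.

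\begin{theorem}\label{generic}
Let $A\in M_n(\HH)$, and suppose that the elements of $\Lam_c(A)$ are nonzero and multiplicatively independent.
\begin{itemize}
\item[$(a)$] Every persistent left eigenvalue of $A$ is a right eigenvalue.
\item[$(b)$] Suppose also that $\Lam_c(A)$ has $2n$ elements. Then $\lam\in\HH$ is persistent if and only if there is an invertible matrix $W$, whose entries commute with $\lam$, such that
\begin{equation}\label{tri}
W^{-1}AW=\begin{bmatrix}A'&*&*\\0&\lam&*\\0&0&A''\end{bmatrix},
\end{equation}
where the middle block has order one and the square blocks $A',A''$ may be empty.
\end{itemize}
\end{theorem}
\begin{proof}
Put $S:=\Lam_c(A)$.

$(a)$ We may assume that the persistent left eigenvalue $\lam$ lies in $\C\setminus\R$. By (C2), the group $\Gamma$ is free abelian with basis $S$. By Theorem \ref{main2}, some $a\in S$ equals $re^{\ii m\theta}$ with $m$ odd. Then $a/\ov a=\omega^m$, where $\omega=\lam/\ov\lam\ne1$. As $\Gamma$ is torsion free, $a\ne\ov a$. A quotient of two distinct basis elements is not a proper power in $\Gamma$. Thus $m=\pm1$, and $\lam\in S$.

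$(b)$ If (\ref{tri}) holds, then $W^{-1}(A^t-\lam^tI)W$ is block triangular with a zero diagonal block. So $\lam$ is persistent.

Conversely, let $\lam$ be persistent, and assume as before that $\lam\in\C$. By $(a)$, $\lam\in S$. No element of $S$ is real, because the eigenvalues of $\Psi_A$ are simple. Let $(v_a)_{a\in S}$ be an eigenbasis of $\Psi_A$, and define
\[
\mathcal F_\lam:=\{Qv_\lam\},\qquad\mathcal F_{\ov\lam}:=\{Pv_{\ov\lam}\},\qquad\mathcal F_a:=\{Pv_a,Qv_a\}\quad(a\ne\lam,\ov\lam).
\]
Choose one vector from each set. Since $S$ is a basis of $\Gamma$, there is a character with $\chi(a)=1$ when $Pv_a$ is chosen and $\chi(a)=-1$ when $Qv_a$ is chosen. By Lemmas \ref{transfer} and \ref{closure}, the matrix
\[
\chi(\Psi_A)-\chi(\lam)P-\chi(\ov\lam)Q=\chi(\Psi_A)+P-Q
\]
is singular. It maps $v_a$ to $\pm2$ times the vector chosen from $\mathcal F_a$. Therefore every choice is linearly dependent.

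Put $Z(J):=\mathrm{span}\bigcup_{a\in J}\mathcal F_a$ and $\delta(J):=\dim Z(J)-|J|$. By Theorem \ref{rado}, $\delta(J)<0$ for some $J\subseteq S$. The conjugate-linear bijection $\sigma$ of $\C^{2n}$ defined by $\sigma\psi_x:=\psi_{x\jj}$ commutes with $\Psi_A$ and satisfies $\sigma P=Q\sigma$. Hence $\sigma v_a$ is a multiple of $v_{\ov a}$, and $\sigma Z(J)=Z(\ov J)$, where $\ov J:=\{\ov a:a\in J\}$. By submodularity of the dimension of a span,
\[
\delta(J\cup\ov J)+\delta(J\cap\ov J)\le\delta(J)+\delta(\ov J)<0 .
\]
So we may assume that $J=\ov J$.

The space $Z:=Z(J)$ is now invariant under $P$ and $\sigma$, so $Z=PZ\oplus\sigma PZ$. Both $\dim Z$ and $|J|$ are even, whence $\dim Z\le|J|-2$. But $Z$ contains the independent vectors $v_a$ with $a\in J\setminus\{\lam,\ov\lam\}$. It follows that $\lam,\ov\lam\in J$ and that these vectors span $Z$. In particular, $Z$ is invariant under $\Psi_A$, $v_\lam\notin Z$, and $Qv_\lam\in Z$. The vector $v:=Pv_\lam$ is congruent to $v_\lam$ modulo $Z$. Thus $v\notin Z$ and $\Psi_Av-\lam v\in Z$.

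The map $\psi$ takes $\C^n$ onto the range of $P$. Choose a basis $w_1,\ldots,w_n$ of $\C^n$ such that $\psi_{w_1},\ldots,\psi_{w_k}$ is a basis of $PZ$ and $\psi_{w_{k+1}}=v$. Then $Z$ is the image under $\psi$ of $w_1\HH+\cdots+w_k\HH$. This subspace is therefore invariant under $A$ and contains $Aw_{k+1}-w_{k+1}\lam$. The complex matrix $W:=[w_1,\ldots,w_n]$ gives (\ref{tri}).
\end{proof}

\begin{remark}{\rm
The form (\ref{tri}) implies persistence without any hypothesis on $\Lam_c(A)$. For the two companion matrices $C_{p_l}$ and $C_{p_r}$ of \cite{aa}, a zero $\lam$ of the corresponding polynomial gives $C_{p_l}x=x\lam$, respectively $x^TC_{p_r}=\lam x^T$, with $x=[1,\lam,\ldots,\lam^{n-1}]^T$. These are the cases of (\ref{tri}) in which $A'$, respectively $A''$, is empty.}
\end{remark}

\section{Conclusion}\label{s6}
We have characterized the pairs of spectra of complex matrices, of unrestricted order, whose $t$-th powers have a singular difference for all $t$ or for infinitely many $t$. This has given an exact criterion for a quaternion to be a persistent left eigenvalue of some matrix with a prescribed set of right eigenvalues. Persistence always forces the modulus of a right eigenvalue. It forces a right eigenvalue in order two and for nonzero multiplicatively independent spectra, but not in general. The criteria do not prescribe multiplicities, and the proof of Lemma \ref{key} gives no bound for the order of the matrices constructed. The least possible order for given data is not determined here.

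\end{document}
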